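# Testing the Size of a Recursive Deterministic Perceptron on the Boolean Cube, up to a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given two classes that partition $\{0,1\}^d$, we estimate how well they can be separated, under the uniform distribution, by $m$ threshold neurons with arbitrary depth and real weights. Our method asks for the class of $(m/\varepsilon)^{O(1)}$ points, whatever the dimension $d$. With probability at least $2/3$ its answer lies, up to $\varepsilon$, between the least error attainable with $(m\log(1/\varepsilon))^{O(1)}$ neurons and the least error attainable with $m$. The bound concerns queries, not computing time. The method rests on a characterization of the functions that can be computed from a sum over a random partition of the inputs.

## 1. Introduction

Before building a network for a two class problem, one would like to know how many neurons the problem needs. A test of linear separability, such as the class of linear separability method [1], tells whether one neuron is enough. When it is not, the Recursive Deterministic Perceptron (RDP) [2] adds neurons one at a time, each connected to the inputs and to all earlier neurons. Every feedforward threshold network has this form. The general question is thus to estimate $\mathrm{err}_m(f)$, the least error of an RDP with $m$ neurons on the problem $f$.

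We treat the uniform distribution on $\{0,1\}^d$. From $(m/\varepsilon)^{O(1)}$ non-adaptive queries we compute a number $\hat e$ such that, with probability at least $2/3$,
$$\mathrm{err}_{m'}(f)-\varepsilon\le \hat e\le \mathrm{err}_m(f)+\varepsilon,\qquad m'=(m\log(1/\varepsilon))^{O(1)} .$$
No assumption is made on $f$, and neither bound involves $d$. The difficulty is that an RDP can depend on all its inputs and be exponentially sensitive to them: $m$ neurons compute the parity of $2^m-1$ bits.

Section 2 fixes notation and states the known results that we use. Section 3 reviews earlier methods, proves the characterization, and derives the test from it. Section 4 discusses what remains open.

## 2. Preliminaries

Logarithms are in base 2, and $0<\varepsilon\le1/10$. The constant $C$ and those in $O(\cdot)$ are absolute and may change between occurrences. The point $x$ is uniform in $\{0,1\}^d$, and norms and inner products refer to this distribution. The variance of a vector is the sum of the variances of its coordinates.

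Two classes are described by $f:\{0,1\}^d\to\{\pm1\}$. An RDP with $m$ neurons computes $y_j=\mathrm{sign}\,\ell_j(x,y_1,\dots,y_{j-1})$ for real affine forms $\ell_1,\dots,\ell_m$, and outputs $y_m$. We let $\mathrm{err}_m(f)$ be the minimum of $\Pr(f\ne y_m)$, and $\mathrm{cor}_m(f)=1-2\,\mathrm{err}_m(f)$. A *circuit* is a Boolean circuit with gates of two inputs and with output $\pm1$.

The Walsh functions are $W_A(x)=(-1)^{\sum_{i\in A}x_i}$, and $T_\rho W_A=\rho^{|A|}W_A$. A *$\gamma$-copy* $x'$ of $x$ is obtained by resampling each coordinate with probability $\gamma$. Thus $T_{1-\gamma}g(x)=\mathbb E[g(x')\mid x]$. The pair $(x,x')$ is symmetric, and $x\oplus x'$ is independent of $x$.

We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi it)$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. For $\phi\in\mathbb R^d$ put $\chi_\phi(x)=e(\phi\cdot x)$ and $M=\sum_i\|\phi_i\|^2$. Computing one coordinate at a time gives
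$$|\mathbb E\chi_\phi|\le\exp(-M),\qquad \mathrm{Var}\,\chi_\phi\le10M,\qquad \|T_{1-\gamma}\chi_\phi\|_2\le\exp(-\gamma M).\tag{1}$$

The degree of a trigonometric polynomial on $\mathbb T^k$ is its largest degree in one variable. We identify $\mathbb Z_{2^p}$ with $2^{-p}\mathbb Z/\mathbb Z$. A function on $\mathbb T^k$ or $\mathbb Z_{2^p}^k$ is *$s$-simple* if it is an average of functions $y\mapsto h([y+\zeta]_s)$. Here $\zeta\in\mathbb T^k$, $[\cdot]_s$ lists the first $s$ binary digits of each coordinate, and $h$ is a circuit with at most $s$ gates.

We use the following results.

**(A) Hypercontractivity** [10]. If $v:\{0,1\}^n\to\{0,1\}$ has mean $p$ and $0\le\rho\le1$, then $\sum_A\rho^{|A|}\hat v(A)^2\le p^{2/(1+\rho)}$. An affine map $\ell$ into a Euclidean space has $\|\ell\|_4\le\sqrt3\|\ell\|_2$.

**(B) The inequalities of Bernstein and Markov.** A finite sum $q(t)=\sum c_je(\alpha_jt)$ with real $|\alpha_j|\le\sigma$ has $\sup|q'|\le2\pi\sigma\sup|q|$. A real polynomial of degree $D$ has $\max|q'|\le D^2\max|q|$ on $[-1,1]$.

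**(C) The product test** [11]. Let $\psi:\{0,1\}^n\to\mathbb C$ have norm 1. For a set $U$ of coordinates, view $\psi$ as a kernel in $(x_U,x_{U^c})$, and let $\pi_U(\psi)$ be the sum of the fourth powers of its singular values. Let $\pi(\psi)$ be the average over all $U$. Then some $u=\prod_iu_i(x_i)$ has $\|\psi-u\|_2^2\le C(1-\pi(\psi))$.

**(D) Close lattice vectors** [12]. For a rational lattice in $\mathbb R^k$, and rational targets of a given bit length, a Boolean circuit of size polynomial in the bit lengths finds a lattice point within $Ck$ times the least possible distance. The circuit depends on the lattice.

**(E) Chow parameters** [13]. Let $t$ be a threshold function and $g$ a $[-1,1]$-valued function. If the part of $t-g$ of degree at most 1 has norm at most $2^{-C\log^3(1/\eta)}$, where $0<\eta\le1/2$, then $\mathbb E|t-g|\le\eta$.

**(F) Peres' theorem** [10]. A threshold function differs at $x$ and at a $\gamma$-copy with probability $O(\sqrt\gamma)$.

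## 3. Methods for Testing the Size of a Network

Earlier methods fall into three groups.

- Methods that fit a network to the data use $\tilde O(m(d+m)/\varepsilon^2)$ examples [3], a number that grows with $d$.
- Methods that isolate the relevant inputs test circuits of bounded fan-in with polynomially many queries [4]. They need the function to be close to one with few relevant inputs.
- Methods based on noise stability test a single neuron with $\varepsilon^{-O(1)}$ queries [5]. In Gaussian space they also test functions of a few linear forms [6]. The query bounds of [6] are at least polynomial in the surface area, which for an RDP can be exponential in $m$.

Comparing a size $m$ with a larger size $m'$ follows Kearns and Ron [7].

Our method splits the inputs at random and lets each part contribute an arbitrary term to a sum. We prove that such terms can be replaced by linear ones. The closest results of this kind turn streaming algorithms and protocols into linear sketches [8, 9]. There the input is a sum of vectors, and the decoder need not be efficient. Here the coordinates are partitioned, and the decoder must remain a small circuit.

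### 3.1. The random partition method

**Definition 3.1** Let $K$ be even. The random partition $P=(I_1,\dots,I_K)$ puts each coordinate independently in a uniform *cell* $I_c$. A map is *$P$-additive* if it has the form $\sum_cS_c(x_{I_c})$. An *$s$-protocol* for $P$ is a function $h(S(x))$, where $S$ is $P$-additive with values in $\mathbb Z_{2^s}$ and $h$ is a circuit with at most $s$ gates. We put
$$\mathrm{val}_{K,s}(f)=\mathbb E_P\max_{h,S}\mathbb E_x\,f(x)h(S(x)).$$

**Notations :** A *$P$-product* is a function $\psi=\prod_c\psi_c(x_{I_c})$ with $|\psi_c|=1$. We put $v_P(\psi)=\sum_c\mathrm{Var}\,\psi_c$. Working in each cell gives
$$v_P(\psi\psi')\le2v_P(\psi)+2v_P(\psi'),\qquad\|T_{1-\gamma}\psi\|_2^2\le\exp(-\gamma v_P(\psi))\quad(0\le\gamma\le1).\tag{2}$$
Under the distribution $|\hat\psi(A)|^2$, the set $A$ meets the cells independently, with probabilities $\mathrm{Var}\,\psi_c$. Hence
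$$\sum_{A\text{ meets more than }t\text{ cells}}|\hat\psi(A)|^2\le2^{-t}\exp(v_P(\psi)).\tag{3}$$
Measuring the argument of $\psi_c$ from that of its mean, and using $|e(t)-1|\ge4\|t\|$, gives
$$\psi=e(R)\text{ for a real }P\text{-additive }R\text{ with }\mathrm{Var}\,R\le v_P(\psi).\tag{4}$$

The first property says that the products correlated with $f$ are close to a few characters chosen before $P$. Its plan, a product test followed by the assembly of local characters, is related to [14]. Step 3 is a dependent random choice [15].

**Property 3.1** *Let $B\ge\log(K/\varepsilon)$ and $K\ge CB^2$, and let $f$ be real with $\|f\|_2\le1$. There is a list of $2^{O(B^3)}$ vectors $\phi\in\mathbb R^d$ such that, with probability at least $1-\varepsilon$ over $P$, every $P$-product $\psi$ with $|\mathbb Ef\psi|\ge2^{-B}$ has $v_P(\psi\chi_{-\phi})=O(B^3)$ for some listed $\phi$.*

**Proof :** Let $\mathcal E$ be a set of partitions of probability at least $\varepsilon$, with such a product $\psi_P$ for each $P\in\mathcal E$. We first find one $\phi$ with $v_P(\psi_P\chi_{-\phi})\le V$ on a subset of probability at least $2^{-V}$, where $V=CB^3$. Multiplying by constants, we may assume $\mathbb Ef\psi_P\ge2^{-B}$.

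1) Let $\mathcal E_0$ be the set of $P\in\mathcal E$ with $\pi(\psi_P)<2^{-24B}$. Let $Q$ be an independent partition and $U$ the union of its first $K/2$ cells. The set $U$ is uniform, and a $Q$-product factors across $U$. So $|\langle\psi_P,\psi_Q\rangle|\le\pi_U(\psi_P)^{1/4}$, and
$$\big(2^{-B}\Pr\mathcal E_0\big)^2\le\|\mathbb E_P\,1_{\mathcal E_0}\psi_P\|_2^2\le2^{-6B}.$$
Thus $\mathcal E_1=\mathcal E\setminus\mathcal E_0$ has probability at least $\varepsilon/2$.

The quantity $\pi$ is multiplicative over cells. For $P\in\mathcal E_1$ the factors of $\psi_P$ therefore satisfy $\sum_c(1-\pi(\psi_c))=O(B)$. Apply (C) in each cell and replace each $u_i$ by its phase. This at most doubles the distance to $\psi_c$, because $|\psi_c|=1$. We obtain $\phi^P\in\mathbb R^d$ with $v_P(\psi_P\chi_{-\phi^P})=O(B)$.

2) By (3), up to an error of norm $2^{-B-1}$, the function $\psi_P\chi_{-\phi^P}$ is a sum of $K^{O(B)}$ functions of norm at most 1, each depending on $O(B)$ cells. So for an integer $t$ with $2B\le t=O(B^2)$ there are a union $D_P$ of at most $t$ cells and a function $g_P=\chi_{\phi^P}\,u_P(x_{D_P})$ with $\|u_P\|_2\le1$ and $\mathbb Efg_P\ge2^{-t}$. Put
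$$\Delta(P,Q)=\sum_{i\notin D_P\cup D_Q}\|\phi^P_i-\phi^Q_i\|^2 .$$
By (1), $|\langle g_P,g_Q\rangle|\le\exp(-\Delta(P,Q))$. Call $P,Q\in\mathcal E_1$ *adjacent* if $\Delta(P,Q)\le5t$. Since $\|\mathbb E_P1_{\mathcal E_1}g_P\|_2^2\ge2^{-4t}$, two independent partitions are adjacent with probability at least $2^{-5t}$.

3) Put $M_0=100t\log K$. We may assume $K\ge100t$. Give the coordinates weights in $[0,1]$ of total $M\ge M_0$. The weight $X$ of $t$ given cells has $\mathbb E\exp X\le\exp(M/50)$. Hence
$$\Pr(\text{some }t\text{ cells carry weight at least }M/4)\le K^t\exp(-M/5)\le2^{-20t}.\tag{5}$$

Call $P,P'$ *far* if $\Delta(P,P')>M_0$. If $Q$ is adjacent to both, the terms of $\Delta(P,P')$ outside $D_Q$ add up to at most $20t$. By (5), the common neighbours of a far pair have probability at most $2^{-20t}$.

Let $\mu(Q)$ be the probability of the neighbourhood of $Q$, and $\beta(Q)$ that of the far pairs inside it. Then $\mathbb E(\mu^2-100\beta)\ge2^{-10t}-100\cdot2^{-20t}\ge2^{-12t}$. So some neighbourhood $\mathcal N$ has probability at least $2^{-6t}$, and at most a fraction $1/100$ of its pairs are far. Here and below, fractions refer to the conditional distribution on $\mathcal N$. Let $\mathcal N'$ consist of the members of $\mathcal N$ that are far from at most $1/10$ of $\mathcal N$. It forms at least $9/10$ of $\mathcal N$.

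4) Let $J$ be the set of coordinates that lie in $D_P$ for more than half of $\mathcal N$. For at least a third of $\mathcal N$, the set $D_P$ contains a quarter of $J$. So $|J|<M_0$ by (5).

Take $P,P'\in\mathcal N'$ and $i\notin J$. At least $3/10$ of the $P''\in\mathcal N$ are far from neither and have $i\notin D_{P''}$. Averaging the triangle inequality through these $P''$ gives
$$\sum_{i\notin J\cup D_P\cup D_{P'}}\|\phi_i^P-\phi_i^{P'}\|^2\le14M_0.$$
For each $i\notin J$, let $\phi_i=\phi_i^{P'}$ for a random $P'\in\mathcal N'$ with $i\notin D_{P'}$. Such $P'$ form at least $4/10$ of $\mathcal N$. Put $\phi_i=0$ on $J$.

For every $P\in\mathcal N'$, the sum $\sum_{i\notin D_P}\|\phi^P_i-\phi_i\|^2$ has mean at most $36M_0$. So for some $\phi$ it is at most $72M_0$ on half of $\mathcal N'$. On this half, (1) gives $v_P(\chi_{\phi^P-\phi})\le t+720M_0$. With step 1 and (2), this provides the required $\phi$.

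5) We build the list greedily. Let $\mathcal E$ be the set of partitions that have a correlated product $\psi_P$ with $v_P(\psi_P\chi_{-\phi})>10V$ for all listed $\phi$. While $\Pr\mathcal E\ge\varepsilon$, add the vector found above, and say that it *catches* the partitions with $v_P(\psi_P\chi_{-\phi})\le V$.

Suppose $P$ is caught $n$ times, with products $\psi^1,\dots,\psi^n$. By (2), $v_P(\psi^i\overline{\psi^j})>4V$ and so $|\langle\psi^i,\psi^j\rangle|\le2^{-2B-1}$ for $i\ne j$. Then $n^22^{-2B}\le\|\sum\psi^i\|_2^2\le n+n^22^{-2B-1}$, whence $n\le2^{2B+1}$. The process thus stops within $2^{2B+1+V}$ steps. □

Next we rewrite a decoder as a smooth function of a few chosen characters. Dissociated sets are a standard device for this [15]. Result (D) keeps the circuit small.

**Property 3.2** *Let $s\ge2$, let $h$ be $s$-simple on $G=\mathbb Z_{2^p}^n$ with $|G|\le2^s$, and let $\Gamma$ be a set of homomorphisms $G\to\mathbb T$. There are $\Theta=(\theta_1,\dots,\theta_k)\in\Gamma^k$, with $k\le\log|G|$, and a trigonometric polynomial $\Psi$ on $\mathbb T^k$ such that:*

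- *$\Psi$ is determined by $h,\Theta,s,\varepsilon$, is $(s\log(1/\varepsilon))^{O(1)}$-simple, and has degree $(s/\varepsilon)^{O(1)}$;*
- *if $|f|\le2$ and $S:\{0,1\}^d\to G$ satisfy $\sum_{\theta\notin\Gamma}|\hat h(\theta)|\,|\mathbb Ef\,e(\theta S)|\le\varepsilon$, then $\mathbb Ef\,\Psi(\Theta S)=\mathbb Ef\,h(S)+O(\varepsilon)$.*

**Proof :** Take a maximal family $\Theta$ in $\Gamma$ whose subset sums are distinct. Then $k\le\log|G|$, and every $\theta\in\Gamma$ is a combination of the $\theta_j$ with coefficients $0,\pm1$.

The preimage of $\Theta(G)$ in $\mathbb R^k$ is a lattice between $\mathbb Z^k$ and $2^{-p}\mathbb Z^k$. Given $y\in\mathbb T^k$, truncate it to $O(\log(s/\varepsilon))$ digits and apply (D). Write the resulting lattice point in a fixed basis, and use stored preimages of the basis vectors to obtain a preimage $\mathrm{Dec}(y)\in G$. This takes $(s\log(1/\varepsilon))^{O(1)}$ gates.

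Let $b$ be uniform in $G$, and let the coordinates of $\zeta$ be independent with the Fejér density of degree $T=(s/\varepsilon)^C$. Put
$$\Psi(y)=\mathbb E_{b,\zeta}\,h\big(\mathrm{Dec}(y+\Theta b+\zeta)-b\big).$$
This has the required simplicity and degree. Replacing $b$ by $b-a$ shows that $\Psi(\Theta a)=\mathbb Eh(a+z)$, where the law of $z=\mathrm{Dec}(\Theta b+\zeta)-b$ does not depend on $a$.

We have $\Pr(\|\zeta_j\|>\tau)=O(1/(T\tau))$. Moreover, the distance from $\Theta z$ to 0 is $O(k)$ times the sum of the length of $\zeta$ and the truncation error. So $\sum_j\|\theta_jz\|\le\varepsilon$ with probability at least $1-\varepsilon$.

Fix such a $z$. For $\theta\in\Gamma$, represent $\theta z$ by $\alpha_\theta\in[-\varepsilon,\varepsilon]$, and put
$$q(t)=\sum_{\theta\in\Gamma}\hat h(\theta)\,\mathbb E[f\,e(\theta S)]\,e(t\alpha_\theta).$$
At every integer $t$, this is within $\varepsilon$ of $\mathbb Ef\,h(S+tz)$. By (B), $\sup|q|\le3+\pi\varepsilon\sup|q|$, so $\sup|q|\le5$. By (B) again, $|q(1)-q(0)|=O(\varepsilon)$. Averaging over $z$ ends the proof. □

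The next two properties deal with a $P$-additive remainder of small variance. For an integer $B\ge2$, a *$B$-test* is a real function $F(\cdot,y)$ with $|F|\le2$ that is a trigonometric polynomial of degree at most $B$ in $y\in\mathbb T^k$, where $k\le B$.

**Property 3.3** *Let $B\ge\log(K/\varepsilon)$, $K\ge200B^4$ and $\gamma\le\varepsilon/(CB^{10})$. For each $P$, let $F_P(x,y)$ belong to a fixed family of at most $2^B$ $B$-tests, and let $R_P$ be $P$-additive, with values in $\mathbb R^k$ and variance at most $B$. For a $\gamma$-copy $x'$,*
$$\big|\mathbb E_{P,x,x'}\big[F_P(x,R_P(x))-F_P(x',R_P(x))\big]\big|\le\varepsilon .$$

**Proof :** Write $F(x,y)=\sum_uF_u(x)e(u\cdot y)$, and put $H_{F,u}=\mathbb E_P[1_{F_P=F}\,e(u\cdot R_P)]$. There are at most $2^{3B^2}$ pairs $(F,u)$.

The $P$-product $e(u\cdot R_P)$ has $v_P\le40B^4$. By (3), its part on sets meeting more than $t=100B^4$ cells has norm at most $2^{-10B^2}$. A fixed set of size above $D=200B^5$ meets at most $t$ cells with probability at most $K^t(t/K)^D\le2^{-20B^2}$. Apply Cauchy–Schwarz in $P$ to each Walsh coefficient of the remaining part. It follows that the part of $H_{F,u}$ of degree above $D$ has norm at most $2^{1-10B^2}$.

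For $\rho\in[-1,1]$ put $q(\rho)=\sum_{F,u}\mathbb E[H_{F,u}\,T_\rho F_u]$. This is an average of values of tests, so $|q|\le2$. It is also within $\varepsilon/4$ of a real polynomial of degree $D$. By (B), $|q(1)-q(1-\gamma)|\le\varepsilon/2+3D^2\gamma\le\varepsilon$. □

**Property 3.4** *Let $Z$ be a function on $\{0,1\}^d$ with at most $2^B$ values, let $x'$ be a $\gamma$-copy with $\gamma\ge1/B$, and let $K\ge(B/\varepsilon)^C$. With probability at least $1-\varepsilon$ over $P$ the following holds. For every $P$-additive $R$ of variance at most $B$ there is a random affine map $L$, independent of $(x,x')$, such that every $B$-test $F$ satisfies*
$$\big|\mathbb E\big[F(Z(x'),R(x))-F(Z(x'),L(x))\big]\big|\le\varepsilon .$$

**Proof :** We use Lindeberg's replacement method (see [10]).

1) Put $\mu_z(x)=\Pr(Z(x')=z\mid x)$. Let $\mathbb E_A$ denote the average over $x_A$, and put $\partial_A\mu=\mathbb E_A(\mu W_A)$. With $0/0=0$, define
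$$\omega_A=\sum_z\mathbb E\,\frac{(\partial_A\mu_z)^2}{\mathbb E_A\mu_z}.$$
We have $\mu_z=\sum_U\Pr(U)\,\mathbb E_U1_{Z=z}$, where $U$ is the resampled set. Only the sets $U$ disjoint from $A$ contribute to $\partial_A\mu_z$. Use the convexity of $a^2/b$, and replace $U$ by $U\cup A$ at the cost of a factor $\gamma^{-|A|}$. This gives
$$\sum_A(\gamma/B)^{|A|}\omega_A\le\mathbb E\sum_z\frac1{p_z}\sum_{A\subseteq U}B^{-|A|}\hat v_z(A)^2 .$$
Here $v_z$ is the restriction of $1_{Z=z}$ to the subcube through $x$ with free coordinates $U$, and $p_z$ is its mean. By (A), the right side is at most $\mathbb E\sum_zp_z^{1-2/B}\le4$. Hence
$$\sum_AB^{-2|A|}\omega_A\le4.\tag{6}$$

For a cell $I$, expand $\mu_z$ in the Walsh basis of $x_I$, with the other coordinates fixed. Let $\mu_z^{\mathcal A}$ be its part on a family $\mathcal A$ of subsets of $I$. Cauchy–Schwarz with the weights $\mathbb E_I\mu_z$, followed by convexity, gives
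$$\mathbb E\sum_z\|\mu_z^{\mathcal A}\|_{L^2(x_I)}\le\Big(\sum_{A\in\mathcal A}\omega_A\Big)^{1/2}.\tag{7}$$

2) Let $\sigma$ be a large fixed power of $\varepsilon/B$. For $\tau>0$ put
$$J=\{i:\omega_{\{i\}}>\tau\},\qquad\lambda_c^2=\sum_{i\in I_c\setminus J}\omega_{\{i\}},\qquad\kappa_c^2=\sum_{A\subseteq I_c,\ |A|\ge2}\omega_A .$$
By (6), $|J|\le4B^2/\tau$, $\mathbb E_P\sum\lambda_c^4\le4B^2\tau+16B^4/K$, and $\mathbb E_P\sum\kappa_c^2\le4B^4/K$. Take $\tau$ to be a much larger power of $\varepsilon/B$, and then take $C$ large. With probability at least $1-\varepsilon$, no cell contains two elements of $J$, every $\lambda_c\le\sigma^3$, and $\sum\kappa_c^2\le\sigma^6$. Fix such a $P$.

3) Write $R$ as a constant plus centred terms $R_c(x_{I_c})$ of variances $\sigma_c^2$. Let $\tilde x$ be an independent uniform point. We replace the terms one at a time by terms that are affine in $x$ once $\tilde x$ is fixed.

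At the cell $I=I_c$, put $u=R_c$ and let $\tilde u$ be its replacement. Condition on $x$ and $\tilde x$ outside $I$. The change is
$$\sum_z\mathbb E\,\mu_z\,[g_z(u)-g_z(\tilde u)],$$
where $g_z$ is a translate of $F(z,\cdot)$. By (B), the derivatives of $g=g_z$ up to order 3 are bounded by some $\Lambda=B^{O(1)}$.

If $\sigma_c>\sigma$, take $\tilde u=u(x_{I\cap J},\tilde x_{I\setminus J})$. It depends on at most one bit of $x$, so it is affine. The part of $\mu_z$ on subsets of $I\cap J$ contributes nothing. By (7), the rest contributes at most $4(\lambda_c+\kappa_c)$ on average. There are at most $B/\sigma^2$ such cells, so their total is at most $8B\sigma$.

If $\sigma_c\le\sigma$, let $\ell$ be the part of $u$ of Walsh degree 1. Take $\tilde u=u(\tilde x)+\xi$, where $\xi=\ell(x)-\ell(\tilde x)$. Then $\|\tilde u\|_2=\sigma_c$. The first order Taylor remainders of $g$ and of $\nabla g$ at 0 are $O(\Lambda\min(|y|,|y|^2))$, hence $O(\Lambda|y|^{3/2})$. We split $\mu_z$ by degree in $x_I$.

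*Degree 0.* By Taylor's formula and (A),
$$\mathbb E[g(\tilde u)-g(u)]=-\mathbb E\,\nabla g(u)\cdot\ell+\tfrac12\mathbb E\,\nabla^2g(0)[\xi,\xi]+O(\Lambda\sigma_c^3).$$
The second term equals $\mathbb E\nabla^2g(0)[\ell,\ell]$. The first equals $-\mathbb E\nabla^2g(0)[u,\ell]+O(\Lambda\,\mathbb E|\ell||u|^{3/2})$. The main terms cancel by orthogonality. By Hölder's inequality and (A), what remains is $O(\Lambda\sigma_c^{5/2})$. The weights $\mathbb E_I\mu_z$ add up to 1.

*Degree 1.* This part $\mu^1$ has $\mathbb E\mu^1=0$ and $\mathbb E\mu^1u=\mathbb E\mu^1\tilde u$. Only the Taylor remainders contribute. By Hölder's inequality and (A), they give $O(\Lambda\|\mu^1\|_2\sigma_c^{3/2})$.

*Higher degrees.* This part contributes at most $2\Lambda\sigma_c$ times its norm.

By (6), (7) and Cauchy–Schwarz, the total over these cells is $O(\Lambda)(B\sqrt\sigma+B^{3/2}\sqrt\sigma+\sqrt B\sigma^3)$. With our choice of $\sigma$, all the changes add up to at most $\varepsilon$. □

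We can now replace the arbitrary terms of a protocol by linear ones.

**Theorem 3.1** *Let $s\ge2$, and let $K\ge(s/\varepsilon)^C$ be even. For every $d$ and every $f:\{0,1\}^d\to[-1,1]$ there are an affine map $L:\mathbb R^d\to\mathbb R^s$ and an $(s\log(1/\varepsilon))^{O(1)}$-simple trigonometric polynomial $\Psi$ of degree $(s/\varepsilon)^{O(1)}$ such that*
$$\mathbb Ef(x)\Psi(L(x))\ge\mathrm{val}_{K,s}(f)-\varepsilon .$$

**Proof :** We obtain an error $O(\varepsilon^{1/4})$. Replacing $\varepsilon$ by a power of itself then gives the statement.

In this proof *polynomial* means bounded by a fixed power of $s\log K/\varepsilon$, and *few* means at most 2 to a polynomial. The properties above are applied with successive polynomial values of $B$. Their conditions on $K$ hold when $C$ is large. Unused coordinates are added so that all trigonometric polynomials are on $\mathbb T^s$.

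1) For each $P$ take an optimal protocol $h_P(S_P)$. Apply Property 3.2 with $\Gamma=\{\theta:|\mathbb Ef\,e(\theta S_P)|>\varepsilon2^{-s}\}$. We obtain functions $g_P=\Psi_P(\Theta_PS_P)$ whose mean $\bar g=\mathbb E_Pg_P$ satisfies
$$\mathbb Ef\bar g\ge\mathrm{val}_{K,s}(f)-O(\varepsilon).\tag{8}$$
By Property 3.1 and (4), outside a set of partitions of probability $\varepsilon$,
$$\Theta_PS_P(x)=\Phi_Px+R_P(x)\pmod 1 .$$
Here the nonzero rows of $\Phi_P$ come from the list, and $R_P$ is $P$-additive with polynomial variance. For the exceptional partitions put $\Phi_P=0$ and $R_P=0$. There are few pairs $(\Psi_P,\Phi_P)$.

For a $\gamma$-copy $x'$, with $1/\gamma$ a large enough polynomial, define
$$g'_P(x)=\mathbb E_{x'}\Psi_P(\Phi_Px+R_P(x')),\qquad w(x)=\mathbb E_P\big[\Psi_P(\Phi_Px+R_P(x))-g_P'(x)\big].$$
Property 3.3, applied to the tests $w(x)\Psi_P(\Phi_Px+y)$, gives $\|w\|_2^2\le\varepsilon$. Hence $\|\bar g-\mathbb E_Pg'_P\|_2=O(\sqrt\varepsilon)$.

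2) The function $\Psi_P\circ\Theta_P$ is $(s\log(1/\varepsilon))^{O(1)}$-simple on $\mathbb Z_{2^s}$, so Property 3.2 can be applied to it again. Let $\mathcal B$ be the set of all functions $\Psi(L(x))$, with $L$ affine and with $\Psi$ obeying the bounds on simplicity and degree given by this second application. These bounds depend only on $s$ and $\varepsilon$.

Let $g_0$ be the point of the closed convex hull of $\mathcal B$ nearest to $\bar g$, and put $f_0=\bar g-g_0$. Every $g$ in this hull satisfies
$$\langle f_0,\bar g-g\rangle\ge\|f_0\|_2^2.\tag{9}$$

By sampling, $f_0$ is within $O(\sqrt\varepsilon)$ in norm of a function $f_1$ that is the average of $\lceil1/\varepsilon\rceil$ functions $g'_P$, minus the average of as many members of $\mathcal B$. Note that $|f_1|\le2$. Stack the matrices $\Phi_P$ and the linear parts of the maps $L$ in this sample into one matrix $\Phi$. Expanding the trigonometric polynomials gives
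$$f_1=\sum_\nu\chi_{\nu\Phi}\;T_{1-\gamma}w_\nu,\qquad|w_\nu|\le2,\tag{10}$$
where $\nu$ ranges over few integer row vectors with polynomial entries. From now on $f_1$ and $\Phi$ are fixed, and $P$ is a fresh random partition.

3) Let $\psi$ be a $P$-product with $|\mathbb Ef_1\psi|>\varepsilon2^{-s}$. By (10), for some $\nu$ the logarithm of $1/\|T_{1-\gamma}(\psi\chi_{\nu\Phi})\|_2$ is polynomial. By (2), so is $v_P(\psi\chi_{\nu\Phi})$.

Apply Property 3.2 to $\Psi_P\circ\Theta_P$, with $\Gamma=\{\theta:|\mathbb Ef_1e(\theta S_P)|>\varepsilon2^{-s}\}$, and use (4). We obtain
$$\langle f_1,\bar g\rangle=\mathbb E\,F_P(x,R'_P(x))+O(\varepsilon),\qquad F_P(x,y)=f_1(x)\,\Psi'_P(N_P\Phi x+y).$$
Here $N_P$ is an integer matrix with polynomial entries, and $R'_P$ is $P$-additive with polynomial variance. There are few pairs $(\Psi'_P,N_P)$. By Property 3.3, at a cost $\varepsilon$ we may replace the first argument of $F_P$ by a $\gamma'$-copy $x''$, with $1/\gamma'$ polynomial.

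Let $Z(x)$ list $f_1(x)$ and $\Phi x\bmod1$, truncated to polynomially many digits. By (B), $F_P(x,y)$ is within $\varepsilon$ of a test of $(Z(x),y)$. Since $Z$ does not depend on $P$, Property 3.4 applies. It gives random affine maps $L_P$, taken to be 0 for the exceptional $P$, such that
$$\langle f_1,\bar g\rangle=\mathbb E\,f_1(x'')\,\Psi'_P\big(N_P\Phi x''+L_P(x)\big)+O(\varepsilon).$$

For a fixed value of $x\oplus x''$, the argument of $\Psi'_P$ is affine in $x''$. So the last expectation is $\langle f_1,g\rangle$ for some $g$ in the closed convex hull of $\mathcal B$. Now (9) gives $\|f_0\|_2^2=O(\sqrt\varepsilon)$. By (8), some member of $\mathcal B$ has correlation at least $\mathrm{val}_{K,s}(f)-O(\varepsilon^{1/4})$ with $f$. □

Reducing a linear form modulo 1 can take a number of neurons that grows with $d$. An exponentially small amount of noise removes this dependence.

**Property 3.5** *Let $\delta=\varepsilon^24^{-m}$ and $f_\delta=T_{1-\delta}f$. There are $K=(m/\varepsilon)^{O(1)}$ and $s,m'=(m\log(1/\varepsilon))^{O(1)}$ such that, for every $d$ and every $f:\{0,1\}^d\to\{\pm1\}$,*
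$$\mathrm{cor}_m(f)-O(\varepsilon)\le\mathrm{val}_{K,s}(f_\delta)\le\mathrm{cor}_{m'}(f)+O(\varepsilon).$$

**Proof :** 1) Let $g$ be an optimal RDP with $m$ neurons. Fixing the earlier outputs in each neuron shows that $g$ is a function of fewer than $2^m$ threshold functions of $x$. By (F), $\mathbb Ef_\delta g\ge\mathrm{cor}_m(f)-O(\varepsilon)$. It remains to approximate $g$ by a protocol.

In this step inputs are coded by $\pm1$. View a neuron as a threshold function $t$ of independent uniform bits $(x,y)$. Let the affine form $\ell$ minimize
$$\mathbb E\ln(1+\exp(-2t\ell))+\tfrac12\kappa^2\|\ell\|_2^2 .$$
Comparison with 0 gives $\|\ell\|_2\le2/\kappa$. The gradient vanishes at the minimum, so the part of $t-\tanh\ell$ of degree at most 1 is $\kappa^2\ell$, whose norm is at most $2\kappa$. By (E), we can take $\log(1/\kappa)=(m\log(1/\varepsilon))^{O(1)}$ and have $\Pr(t\ell<1)\le\varepsilon2^{-m}/m$. Thus, for all but a fraction $\varepsilon$ of the points $x$, we have $t\ell\ge1$ for every neuron and every $y$.

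For each neuron, each cell rounds its share of $4K\ell$ to an integer. By Chebyshev's inequality, with probability $1-\varepsilon$ all $m$ totals have absolute value below $2^{p-1}$, where $p=O(\log(Km/(\kappa\varepsilon)))$. Each cell packs its $m$ integers as the digits of one number in base $2^p$. From the sum of these numbers a circuit recovers the totals. It then simulates the neurons in turn, with their other coefficients rounded to within $1/(4m)$. The margin absorbs all the rounding.

This is an $s$-protocol with $s=(m\log(K/\varepsilon))^{O(1)}$. For $K$ an even integer near a large fixed power of $m/\varepsilon$, the condition of Theorem 3.1 holds and $s$ has the stated size.

2) Apply Theorem 3.1 to $f_\delta$, obtaining $L$ and $\Psi$ of degree $T$. Put $N=(2T+1)^s$, and let $\Gamma$ be the set of integer vectors $u\in[-T,T]^s$ with $|\mathbb Ef_\delta\,e(u\cdot L)|>\varepsilon/(2N)$.

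Let $S(x)\in\mathbb Z_{2^p}^s$ be the truncation of $L(x)$, where $p$ is now a large fixed power of $s\log(1/\varepsilon)$. The hypothesis of Property 3.2 holds for the restriction of $\Psi$ to this group. We obtain $u_1,\dots,u_k\in\Gamma$ and $\Psi'$ of degree $(p/\varepsilon)^{O(1)}$. By (B), passing between $S$ and $L$ costs at most $(p/\varepsilon)^{O(1)}2^{-p}\le\varepsilon$. Hence
$$\mathbb Ef_\delta\,\Psi'(u_1\cdot L,\dots,u_k\cdot L)\ge\mathrm{val}_{K,s}(f_\delta)-O(\varepsilon).$$
One of the functions averaged in the simple function $\Psi'$ does at least as well. Fix its circuit and its shift $\zeta$.

Reduce the coefficients of $u_j\cdot L$ modulo 1 into $[-1/2,1/2]$. By (1) and the definition of $\Gamma$, their squares add up to at most $\ln(2N/\varepsilon)/\delta$. By Chebyshev's inequality, with probability $1-\varepsilon$ every shifted form lies in a fixed interval whose length has logarithm $(m\log(1/\varepsilon))^{O(1)}$.

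Inside this interval an RDP finds the binary digits of the form by bisection, with one neuron per digit. Each gate of the circuit takes $O(1)$ more neurons. We obtain an RDP $g$ with $m'$ neurons and $\mathbb Ef_\delta g\ge\mathrm{val}_{K,s}(f_\delta)-O(\varepsilon)$. Finally, $\mathbb Ef_\delta g$ is an average of the correlations of $f$ with the functions $g(x\oplus z)$, each of which is an RDP with $m'$ neurons. □

**Random partition method :** The procedure of Table 1 estimates $\mathrm{val}_{K,s}(f_\delta)$ from a small grid. The parameters $K,s,\delta$ are those of Property 3.5, and $r,q=(m/\varepsilon)^{O(1)}$ are fixed in the proof below.

```
PartitionTest(f, m, ε)
– data: query access to f on {0,1}^d
– result: an estimate ê of the least error
Begin
  Repeat ⌈C/ε²⌉ times
    Draw a partition (I_1,...,I_K) and uniform points x^1,...,x^r;
    Draw q independent uniform tuples j in {1,...,r}^K;
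    For each drawn tuple j
      let x(j) agree with x^(j_c) on I_c, for every c;
      query f at a δ-copy of x(j), and call the answer b(j);
    α := maximum of the mean of b(j)·h(a(1,j_1)+...+a(K,j_K)),
         over circuits h with at most s gates
         and tables a with entries modulo 2^s;
  ê := (1 − mean of the values α)/2
End
```
*Table 1: The random partition method*

**Theorem 3.2** *For all $m\ge1$ and $0<\varepsilon\le1/10$ there is $m'=(m\log(1/\varepsilon))^{O(1)}$ with the following property. For every $d$ and every $f:\{0,1\}^d\to\{\pm1\}$, the method, run with accuracy $\varepsilon/C$, makes $(m/\varepsilon)^{O(1)}$ non-adaptive queries, and with probability at least $2/3$,*
$$\mathrm{err}_{m'}(f)-\varepsilon\le\hat e\le\mathrm{err}_m(f)+\varepsilon .$$

**Proof :** By Property 3.5 and Hoeffding's inequality, it suffices to show that $\mathbb E\alpha=\mathrm{val}_{K,s}(f_\delta)+O(\varepsilon)$ at accuracy $\varepsilon$. This is a subsampling statement for free games [16], and we prove it by the conditioning argument of [17].

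Fix $P$, and let $\alpha_P$ be the best correlation of $f_\delta$ with an $s$-protocol for $P$. Restricting an optimal protocol to the grid gives $\mathbb E\alpha\ge\alpha_P$.

For the converse, note that there are $2^{O(Krs+s\log s)}$ pairs $(h,a)$. So with $q=\lceil C(Krs+s\log s)/\varepsilon^2\rceil$, we may replace $\alpha$, at a cost $\varepsilon$ in expectation, by the best correlation with $f_\delta$ over the whole grid.

Choose $(h,a)$ uniformly among the pairs that attain it. Put $X_{c,j}=x^j_{I_c}$ and $A_{c,j}=a(c,j)$. The joint law of $h$ and these variables is unchanged when the index $j$ is permuted separately in each cell. Writing $X=(X_{c,r})_c$ and $A=(A_{c,r})_c$, the expected optimum is therefore $\mathbb Ef_\delta(X)h(\sum_cA_{c,r})$.

Let $Y_t$ consist of $h$ and all pairs $(X_{c,j},A_{c,j})$ with $j\le t$. Consider the entropies $\eta_c(t)=H(A_{c,r}\mid X_{c,r},Y_t)\in[0,s]$. With $t_0=\lceil Ks/\varepsilon^2\rceil$, some $t<t_0$ satisfies $\sum_c(\eta_c(t)-\eta_c(t+1))\le\varepsilon^2$.

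Take $r=\lceil Ct_0Ks^2/\varepsilon^2\rceil$. The points $x^j$ are independent, so by symmetry the mutual information satisfies
$$I(X;Y_t)\le\frac{O(s\log s)+tKs}{r-t}\le\varepsilon^2 .$$
Exchanging the indices $r$ and $t+1$ in all cells other than $c$ gives
$$H\big(A_{c,r}\mid X,Y_t,(A_{c',r})_{c'\ne c}\big)\ge\eta_c(t+1).$$
Hence $H(A\mid X,Y_t)\ge\sum_c\eta_c(t)-\varepsilon^2$.

Now consider another experiment. Draw $Y_t$, draw $X$ independently, and draw each $A_{c,r}$ independently from its law given $(X_{c,r},Y_t)$, arbitrarily where this law is undefined. The relative entropy of the true law with respect to this one is
$$I(X;Y_t)+\sum_c\eta_c(t)-H(A\mid X,Y_t)\le2\varepsilon^2 .$$
The new experiment is a mixture of $s$-protocols for $P$, so its correlation is at most $\alpha_P$. Pinsker's inequality gives $\mathbb E\alpha\le\alpha_P+O(\varepsilon)$. □

**Remark :** Polynomially many queries are necessary, for fixed $\varepsilon$ and $d\ge n=\lceil C\log m\rceil$. By counting, a random function of $n$ bits has $\mathrm{err}_{m'}\ge0.4$ with high probability. No $q$ queries distinguish it from one bit of a random polynomial of degree below $q$ over $\mathbb F_{2^n}$, which takes $O(qn^2)$ neurons. So the guarantee of Theorem 3.2 requires $\Omega(m/\log^2m)$ queries.

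### 3.2. Example

Let the classes be the odd and even values of a sum $\sigma$ of $n$ unknown coordinates. For $n=7$, three neurons with outputs coded by 0 and 1 separate them:
$$y_1=[\sigma\ge4],\qquad y_2=[\sigma-4y_1\ge2],\qquad y_3=[\sigma-4y_1-2y_2\ge1].$$
In the same way, $m$ neurons suffice when $n<2^m$.

For every $n$ and every partition there is an exact protocol: each cell sends its share of $\sigma$, and $h$ reads the last digit. The partition alone thus finds the linear structure, but does not see $n$. The noise does, since $f_\delta=(1-\delta)^nf$ and so $\mathrm{val}_{K,s}(f_\delta)=(1-\delta)^n$.

For $n<2^m$ this value exceeds $1-\varepsilon^2$, and the method reports an error near 0. For $n\ge\delta^{-1}\log(1/\varepsilon)$ it is at most $\varepsilon$, and the method reports an error near $1/2$. In neither case does it locate the $n$ coordinates.

## 4. Discussion and Concluding Remarks

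Under the uniform distribution on the cube, the number of threshold neurons needed for a given accuracy can be tested, up to a polynomial in the size and an additive $\varepsilon$ in the error, with a number of queries independent of the dimension. The main reason is Theorem 3.1: over a random partition into enough cells, arbitrary additive terms are no more useful than linear ones followed by a somewhat larger circuit.

Three limits remain. First, the search in Table 1 takes time $2^{(m/\varepsilon)^{O(1)}}$, besides the time needed to write the queries, and we have not tried to make the exponents small. Second, we do not know whether $m'$ can be replaced by $m$, or by $O(m)$, with polynomially many queries. Third, the proof treats only the uniform distribution. For arbitrary distributions, testing a single neuron already takes $\tilde\Omega(d)$ queries [18].
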